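\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{maintheorem}{Result}
\newcommand\R{{\mathbb R}}
\newcommand\cL{{\mathcal L}}
\newcommand\cN{{\mathcal N}}
\newcommand\cU{{\mathcal U}}
\newcommand\fX{{\mathfrak X}}
\newcommand\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title[Leakage of kernel perturbations for SDEs]{Leakage of kernel perturbations for stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask how well a change of drift in a dissipative stochastic differential equation on $\R^d$, with unit additive noise, can concentrate its effect on the time-one kernel inside a compact set $D\times D$. Suppose that the original drift is smooth and is either a gradient or globally Lipschitz. We prove that a fixed fraction of the $L^2$ norm of the effect always lies outside $D\times D$. The fraction is uniform over all autonomous new drifts whose size and divergence obey a given bound near $D$. Such drifts therefore cannot approximate any nonzero local kernel perturbation, including the optimal ones of linear response theory. The proof uses a rigidity principle, which also shows that the kernel is determined, among uniformly locally elliptic diffusions with locally Lipschitz noise and locally bounded drift, by the transitions that start or end in a small ball. In dimension one we show that time-periodic forcing removes the obstruction to approximation on bounded sets.
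\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

To steer the statistics of a random dynamical system, one has to decide which modifications of the system are available. One may modify the equations of motion, or one may modify the transition probabilities directly. The second choice is convenient because the transfer operator depends linearly on its kernel, so that finding the best infinitesimal perturbation becomes a Hilbert space problem.

Optimal perturbations of transition probabilities were studied for Markov chains in \cite{ADF} and for kernel operators in \cite{AFG}. Del Sarto, Galatolo and Jain \cite{DGJ} treated the time-one kernel of a dissipative stochastic differential equation (SDE) on $\R^d$. Their perturbations are \emph{local}: they belong to $L^2(D\times D)$ for a compact set $D$. Perturbations of the drift were studied in \cite{KLP} and optimised on the torus in \cite{DFGJN}. Both \cite{DGJ} and \cite{DFGJN} point out that a local perturbation need not come from an SDE.

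For control purposes an approximate realisation would be enough, and a drift has infinitely many degrees of freedom with which to cancel its unwanted effects. This suggests the question of the present article: \emph{how much of the change of the kernel caused by a change of drift must leak out of $D\times D$?} We show that a definite fraction must leak. Geometrically, the local perturbations make a positive angle with those produced by autonomous drifts of bounded size.

The closest earlier results concern inverse problems. In \cite{ABKS,AM} a gradient drift is recovered from transition densities observed outside a domain. These works use a whole interval of times and let $t\to0$. At a single fixed time, coefficients are recovered from the full kernel in \cite{GHR} for $d=1$, and in \cite{Nickl} for a reversible model in higher dimension. The stability estimates of \cite{Nickl} are logarithmic in general and improve under a hypothesis on the first eigenfunctions. Here we have one time, only part of the kernel, and no reversibility. The drift then cannot be recovered, because of aliasing \cite{Phillips}: in the plane, the drifts
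\begin{equation}\label{alias}
b_n(x)=-x+2\pi n(-x_2,x_1),\qquad n\in\mathbb Z,
\end{equation}
all have the same time-one kernel. We show that the missing part of the \emph{kernel} is nevertheless determined, with a Lipschitz estimate and no loss of derivatives. We know of no earlier estimate of this kind.

\section{Settings and Results}

Consider the SDE on $\R^d$, $d\ge1$,
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+dW_t,
\end{equation}
under the standing assumptions of \cite{DGJ}:
\begin{description}
\item[A] (Regularity) The drift $b$ is locally Lipschitz.
\item[B] (Dissipativity) $\ip{b(x)}{x}\le c_1-c_2|x|^2$ for some $c_1\in\R$, $c_2>0$ and all $x$.
\end{description}
Let $L=\frac12\Delta+b\cdot\nabla$ be the generator, $p_t(x,y)$ the transition density, and $\kappa=p_1$. The transfer operator is $\cL f(y)=\int\kappa(x,y)f(x)\,dx$. Our first result needs one more assumption:
\begin{description}
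\item[C] (Non-degeneracy) The drift $b$ is $C^\infty$, and for every $y$ the functions $\kappa(\cdot,y),\partial_{y_1}\kappa(\cdot,y),\dots,\partial_{y_d}\kappa(\cdot,y)$ are linearly independent on $\R^d$.
\end{description}
A smooth dissipative drift satisfies \textbf{C} if it is a gradient or is globally Lipschitz (Proposition~\ref{prop:C}).

We compare \eqref{sde} with a second equation
\begin{equation}\label{sde2}
dY_t=\tilde b(t,Y_t)\,dt+\sigma(t,Y_t)\,dW_t,\qquad t\in[0,1].
\end{equation}
We call \eqref{sde2} \emph{admissible} if $\tilde b$ is Borel and locally bounded, the matrix $\sigma$ is invertible and locally Lipschitz on $[0,1]\times\R^d$, and solutions do not explode. Its transition density from time $0$ to time $1$ is denoted by $\tilde\kappa$. An admissible equation is an \emph{autonomous drift perturbation} if $\sigma=Id$ and $\tilde b=\tilde b(x)$ is locally Lipschitz. The difference $\tilde b-b$ need not be small, compactly supported, or a gradient.

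\begin{maintheorem}\label{R1}
Assume \textbf{A}, \textbf{B}, \textbf{C}. Let $D$ be a compact subset of a bounded open set $\Omega\subset\R^d$, and let $\Sigma=(\Omega\times\Omega)\setminus(D\times D)$. There is $C=C(b,D,\Omega)$ such that every autonomous drift perturbation with $|\tilde b|+|\dv\tilde b|\le M$ a.e.\ on $\Omega$ satisfies
\begin{equation}\label{leak}
\norm{\tilde\kappa-\kappa}_{L^2(D\times D)}\le e^{C(1+M)^2}\norm{\tilde\kappa-\kappa}_{L^2(\Sigma)}.
\end{equation}
Moreover, for every $\dot\kappa\in L^2(D\times D)$, extended by zero, and every $\delta>0$,
\begin{equation}\label{angle}
\norm{\tilde\kappa-(\kappa+\delta\dot\kappa)}_{L^2(\Omega\times\Omega)}\ge e^{-C(1+M)^2}\,\delta\,\norm{\dot\kappa}_2
\end{equation}
(Theorem~\ref{thm:leak}).
\end{maintheorem}

The set $\Omega$ can be an arbitrarily small neighbourhood of $D$, and the constant does not depend on $\tilde b$ outside $\Omega$. By \eqref{angle}, no family of such drifts with $M$ bounded has kernels $\kappa+\delta\dot\kappa+o(\delta)$ with $\dot\kappa\ne0$ local.

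The principle behind the proof also applies to a much larger class of equations.

\begin{maintheorem}\label{R2}
Assume \textbf{A}, \textbf{B}, and let $U,V\subset\R^d$ be nonempty open sets. If the kernel $\tilde\kappa$ of an admissible equation equals $\kappa$ on the cross $(U\times\R^d)\cup(\R^d\times V)$, then $\tilde\kappa=\kappa$ everywhere (Theorem~\ref{thm:cross}).
\end{maintheorem}

Thus every nonzero change of the kernel leaks, even if drift and noise depend on time. The last result shows that the leaked fraction can then be arbitrarily small, so autonomy cannot be dropped from Result~\ref{R1}. A function $v\in C_c^\infty((0,1)\times\R)$ is viewed as a forcing of period one, and $\kappa^v$ denotes the kernel for the drift $b+v$ with unit noise.

\begin{maintheorem}\label{R3}
Let $d=1$, let $b$ be smooth and satisfy \textbf{B}, and let $\Omega$ be bounded and open. For $v\in C_c^\infty((0,1)\times\R)$ the limits $\dot\kappa_v=\lim_{\delta\to0}(\kappa^{\delta v}-\kappa)/\delta$ exist in $L^2(\Omega\times\Omega)$ and form a dense subspace of it (Theorem~\ref{thm:dense}).
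\end{maintheorem}

We note some limits of these statements. Result~\ref{R1} concerns the whole kernel, and does not prevent a drift from reproducing the response of a given observable. Its constant $C$ comes from a compactness argument, and we do not claim that the dependence on $M$ is optimal. We do not study the analogue of Result~\ref{R3} for $d\ge2$.

\subsection*{Overview of the paper}
Section~\ref{sec:small} gives propagation of smallness for each variable of a kernel separately. Section~\ref{sec:cross} combines the two variables and proves Result~\ref{R2}. Section~\ref{sec:leak} proves Result~\ref{R1}, by showing that $\tilde\kappa-\kappa$ solves an ultrahyperbolic equation whose source is controlled by its restriction to $\Sigma$. Section~\ref{sec:line} proves Result~\ref{R3}. The appendix verifies assumption~\textbf{C}.

\section{Transition kernels and propagation of smallness}\label{sec:small}

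\subsection{Basic properties}
We use the following standard facts of local parabolic theory \cite{BKRS,Lieb,SV}. A strong solution means a locally bounded one whose time derivative and first two space derivatives are locally in every $L^r$, $r<\infty$.
\begin{itemize}
\item The transition density $\tilde p(s,x;t,y)$ of an admissible equation is continuous for $s<t$. It solves the backward equation strongly in $(s,x)$ and the forward equation weakly in $(t,y)$. It is bounded, uniformly in $x$, for $y$ in a compact set and $t-s$ bounded below. The bound depends only on bounds for the coefficients and the ellipticity near that set.
\item The density $p$ solves its forward equation strongly. If $b$ is smooth, then $p$ is smooth on $(0,\infty)\times\R^{2d}$.
\end{itemize}
Write $B_r$ for the ball of radius $r$ about $0$. We also need the following inequality.

\begin{theorem}[\cite{EFV}, Theorem 2(2)]\label{thm:efv}
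Let the symmetric matrix $a(s,x)$ be bounded, uniformly elliptic, Lipschitz in $x$ and $\frac12$-H\"older in $s$. Suppose $|\partial_su+\dv(a\nabla u)|\le K(|u|+|\nabla u|)$ on $Q=[0,16]\times B_4$. There is $N$, depending only on $d$, $K$ and the bounds on $a$, such that for $0<r\le\frac12$ and $\theta=(1+N\log\frac1r)^{-1}$,
\[
\int_{B_1}u(0,x)^2dx\le\Big(\int_{B_r}u(0,x)^2dx\Big)^{\theta}\Big(N\int_Qu^2\Big)^{1-\theta}.
\]
\end{theorem}

\subsection{Exponents close to one}
For the unperturbed equation we need $\theta$ arbitrarily close to $1$. Such exponents are known for heat equations on bounded domains, see \cite{Phung}. The following local version is proved with Poon's frequency function \cite{Poon}, in the form used in \cite[Section 2]{EFV}.

\begin{lemma}\label{lem:one}
Let $0<r<\rho$ and $\theta\in(0,1)$, and let $K(x)$ be locally bounded. There are $R,C$ such that every strong solution of
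\begin{equation}\label{ineq}
|\partial_su+\tfrac12\Delta u|\le K(x)(|u|+|\nabla u|)\quad\text{on }[0,\tfrac12]\times\R^d
\end{equation}
satisfies
\[
\norm{u(0)}_{L^2(B_\rho)}\le C\norm{u(0)}_{L^2(B_r)}^\theta\Big(\sup_{[0,1/2]\times B_{R+2}}|u|\Big)^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Fix $\ell,n\ge2$ so large that $R:=\ell^{(n+1)/2}r>\rho$ and
\begin{equation}\label{choice}
\frac{n}{n+12}-\frac{6\rho^2}{(\ell-1)r^2}>\theta.
\end{equation}
Normalise the supremum to be $1$. Take $\chi\in C_c^\infty(B_{R+1};[0,1])$ equal to $1$ on $B_R$, and put $w=\chi u$ and $f=\partial_sw+\frac12\Delta w$. By the interior gradient estimate,
\begin{equation}\label{fbound}
|f|\le C(|w|+|\nabla w|+1_{|x|\ge R})\qquad\text{for }s\le\tfrac14.
\end{equation}
It suffices to prove $\norm{u(0)}_{L^2(B_\rho)}\le C\eps^\theta$ whenever $\eps>0$ is small and $\norm{u(0)}_{L^2(B_r)}\le\eps$. Define $t_0$ by $\eps^2=e^{-r^2/(4t_0)}$, and set $t_1=\ell t_0$, $t_2=\ell^{n+1}t_0$. These times tend to $0$ with $\eps$.

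\emph{Step 1: logarithmic convexity.} For $t\in[t_0,t_2]$ put $\hat w(t,\xi)=w(t-t_0,\sqrt t\,\xi)$ and $\hat f(t,\xi)=tf(t-t_0,\sqrt t\,\xi)$. In this step a prime denotes $t\partial_t$, and norms are taken in $L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure. Then $\hat w'=\cN\hat w+\hat f$, with the symmetric operator $\cN=\frac12(\xi\cdot\nabla-\Delta)$. Set
\[
H=\norm{\hat w}^2+\eps^2,\qquad E=\ip{\cN\hat w}{\hat w}=\tfrac12\norm{\nabla\hat w}^2,\qquad N=1+E/H.
\]
Since $\gamma(|\xi|\ge R/\sqrt t)\le2^{d/2}e^{-R^2/(4t)}\le2^{d/2}\eps^2$, \eqref{fbound} gives $\norm{\hat f}^2\le CtHN$. With $Z=\cN\hat w+\hat f/2$ we have
\[
E'=2\norm Z^2-\tfrac12\norm{\hat f}^2,\qquad EH'=2\ip{Z}{\hat w}^2-\tfrac12\ip{\hat f}{\hat w}^2.
\]
By Cauchy--Schwarz, $N'\ge-\norm{\hat f}^2/(2H)\ge-CtN$, so $e^{Ct}N$ is nondecreasing. Also $|(\log H)'-2(N-1)|\le C\sqrt t\,N$.

For small $\eps$ it follows that $N-2\le(\log H)'\le3N$, that $N\le2N(t_1)$ on $[t_0,t_1]$, and that $N\ge N(t_1)/2$ on $[t_1,t_2]$. Integrating,
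\[
\log\frac{H(t_1)}{H(t_0)}\le6N(t_1)\log\ell,\qquad
\log\frac{H(t_2)}{H(t_1)}\ge\Big(\frac{N(t_1)}2-2\Big)n\log\ell.
\]
We have $H(t_2)\le2$. Splitting the integral at $|x|=r$ gives $H(t_0)\le Ct_0^{-d/2}\eps^2$. Eliminating $N(t_1)$, we obtain
\begin{equation}\label{H1}
H(t_1)\le C\big(t_0^{-d/2}\eps^2\big)^{n/(n+12)}.
\end{equation}

\emph{Step 2: return to $s=0$.} Let $s_1=t_1-t_0$, $\varphi=3|x|^2/(4s+2s_1)$ and $I(s)=\int w^2e^{-\varphi}dx$. On $[0,s_1]$ we have $-\partial_s\varphi=\frac13|\nabla\varphi|^2$ and $\varphi\ge|x|^2/(2s_1)$. Hence
\begin{align*}
\frac{dI}{ds}&=\int\big(|\nabla w|^2-w\nabla w\cdot\nabla\varphi+\tfrac13w^2|\nabla\varphi|^2+2wf\big)e^{-\varphi}\\
&\ge\int\big(\tfrac14|\nabla w|^2+2wf\big)e^{-\varphi}\ge-CI-Ce^{-R^2/(2s_1)}.
\end{align*}
Now $I(s_1)\le CH(t_1)$ and $e^{-R^2/(2s_1)}\le\eps^2\le H(t_1)$. Thus $I(0)\le CH(t_1)$, and
\[
\norm{u(0)}_{L^2(B_\rho)}^2\le Ce^{3\rho^2/(2s_1)}H(t_1)=C\eps^{-12\rho^2/((\ell-1)r^2)}H(t_1).
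\]
Since $t_0^{-1}=8r^{-2}\log(1/\eps)$, \eqref{H1} and \eqref{choice} finish the proof.
\end{proof}

\subsection{Observable operators}
Let $\Omega$ be bounded and open. For a kernel $k$, define the operator $T_kf(x)=\int_\Omega k(x,y)f(y)\,dy$ on $L^2(\Omega)$.

\begin{definition}
A bounded operator $T$ on $L^2(\Omega)$ is \emph{$\theta$-observable from $U\subset\Omega$} if $\norm{Tf}_2\le C\norm{1_UTf}_2^\theta\norm f_2^{1-\theta}$ for some $C$ and all $f$.
\end{definition}

\begin{proposition}\label{prop:obs}
Let $U\subset\Omega$ be nonempty and open.
\begin{enumerate}
\item For an admissible equation, $T_{\tilde\kappa}$ is $\theta$-observable from $U$ for some $\theta\in(0,1)$.
\item $T_\kappa^*$ is $\theta$-observable from $U$ for every $\theta\in(0,1)$.
\item Let $b$ be smooth, $(v_0,v)\in L^2(\Omega;\R\times\R^d)$, and
\begin{equation}\label{FG}
F(x,y)=v_0(y)\kappa+v(y)\cdot\nabla_y\kappa,\qquad G(x,y)=v(x)\cdot\nabla_x\kappa.
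\end{equation}
Then $T_F$ and $T_G^*$ are $\theta$-observable from $U$ for every $\theta\in(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The function $u(s,x)=\int_\Omega\tilde p(s,x;1,y)f(y)\,dy$ satisfies $|u|\le C\norm f_2$ for $s\le\frac12$. Locally it satisfies the differential inequality of Theorem~\ref{thm:efv} with $a=\frac12\sigma\sigma^T$. Rescale that theorem and apply it along finitely many chains of small balls which start in $U$ and cover $\overline\Omega$.

(2) The function $u(s,y)=\int_\Omega f(x)p_{1-s}(x,y)\,dx$ solves $\partial_su+\frac12\Delta u=\dv(bu)$, and hence satisfies \eqref{ineq}. On compact subsets of $[0,\frac12]\times\R^d$ it is bounded by $C\norm f_2$. Apply Lemma~\ref{lem:one} with centre in $U$.

(3) Replace $\kappa$ by $p_{1-s}$ in \eqref{FG}. Then $T_Ff$ extends to a solution of the backward equation on $[0,\frac12]\times\R^d$, and $T_G^*f$ extends to a solution of the equation in (2). Both are locally bounded by $C\norm f_2$, so Lemma~\ref{lem:one} applies.
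\end{proof}

\section{Perturbations vanishing on a cross}\label{sec:cross}

The kernels $\kappa$ and $\tilde\kappa$ solve different parabolic equations, so unique continuation does not apply directly to their difference. Instead, we propagate smallness in $x$ for one of them and in $y$ for the other. The argument is modelled on the cross theorems for separately analytic functions \cite{Siciak}, and uses the familiar duality between observability and the cost of approximate control \cite{Robbiano}.

\begin{lemma}\label{lem:cross}
Let $T_1$ be $\theta$-observable from $U$ for some $\theta\in(0,1)$, and let $T_2^*$ be $\theta'$-observable from $V$ for every $\theta'\in(0,1)$. If $Q=T_1+T_2$ satisfies $1_UQ=0$ and $Q1_V=0$, then $Q=0$.
\end{lemma}

\begin{proof}
Put $\eta=\theta/2$ and $\theta'=1/(1+\eta)$. Let $\norm f_2=1$ and $\eps\in(0,1)$. By Young's inequality, for all $g$,
\[
|\ip{T_2f}{g}|\le\norm{T_2^*g}_2\le\eps\norm g_2+C\eps^{-\eta}\norm{1_VT_2^*g}_2.
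\]
So the functional $(\eps g,C\eps^{-\eta}1_VT_2^*g)\mapsto\ip{T_2f}{g}$ has norm at most $1$ on a subspace of $L^2(\Omega)\oplus L^2(V)$, equipped with the sum norm. The Hahn--Banach theorem gives $h\in L^2(V)$ with
\[
\norm h_2\le C\eps^{-\eta},\qquad\norm{T_2(f-h)}_2\le\eps.
\]
Since $1_UQ=0$, we also have $\norm{1_UT_1(f-h)}_2\le\eps$. Therefore
\[
\norm{T_1(f-h)}_2\le C\eps^{\theta-\eta(1-\theta)}\le C\eps^{\theta/2}.
\]
Finally $Qh=0$, so $\norm{Qf}_2=\norm{Q(f-h)}_2\le C\eps^{\theta/2}+\eps$. Let $\eps\to0$.
\end{proof}

\begin{theorem}\label{thm:cross}
Assume \textbf{A}, \textbf{B}. If an admissible equation has $\tilde\kappa=\kappa$ on $(U\times\R^d)\cup(\R^d\times V)$, with $U,V$ nonempty and open, then $\tilde\kappa=\kappa$.
\end{theorem}

\begin{proof}
Shrink $U$ and $V$ to balls, and let $\Omega$ be any ball containing both. By Proposition~\ref{prop:obs}, Lemma~\ref{lem:cross} applies to $T_1=T_{\tilde\kappa}$ and $T_2=-T_\kappa$. Thus $\tilde\kappa=\kappa$ on $\Omega\times\Omega$.
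\end{proof}

\begin{remark}
Both arms of the cross are needed, already for $b(x)=-x$. Let $\Phi_t$ be a smooth family of diffeomorphisms, equal to the identity outside a ball $D$. Then $Y_t=\Phi_t(X_t)$ solves an admissible equation. If $\Phi_1=Id\ne\Phi_0$, its kernel $\kappa(\Phi_0^{-1}x,y)$ differs from $\kappa$, but only for $x\in D$. If $\Phi_0=Id\ne\Phi_1$, its kernel differs from $\kappa$, but only for $y\in D$.
\end{remark}

\section{Leakage of drift perturbations}\label{sec:leak}

In this section we assume \textbf{A}, \textbf{B}, \textbf{C} and use the notation of Result~\ref{R1}. The open set $U=\Omega\setminus D$ is nonempty, and $\Sigma=(U\times\Omega)\cup(\Omega\times U)$ is a cross. Constants $C$ depend only on $b,D,\Omega$. For an open set $O$, we write $H^{-2}(O)$ for the dual of $H_0^2(O)$.

\subsection{An equation for the change of the kernel}
Fix an autonomous drift perturbation and put $q=\tilde\kappa-\kappa$. On $\Omega\times\Omega\subset\R^{2d}$ define
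\[
\Box=\Delta_x-\Delta_y,\qquad\beta(x,y)=(\tilde b(x),\tilde b(y)),\qquad c(x,y)=-\dv\tilde b(x),
\]
\begin{equation}\label{U}
\cU h=\tfrac12\Box h+\dv(\beta h)+ch.
\end{equation}
Note that $|\beta|,|c|\le2M$. If $\tilde L$ is the perturbed generator, then $\cU=\tilde L_x-\tilde L_y^*$. Because the equation is autonomous, subtracting its forward equation from its backward equation gives $\cU\tilde\kappa=0$ in distributions. This is the commutation of a generator with its semigroup, which was used for inference in \cite{HS}. In the same way, $(L_x-L_y^*)\kappa=0$.

For $w=(v_0,v)\in\fX:=H^{-2}(\Omega;\R\times\R^d)$, let $Sw=F+G$, with $F,G$ given by \eqref{FG}. Since $\kappa$ is smooth, $S:\fX\to H^{-2}(\Omega\times\Omega)$ is bounded. It depends on $b$ but not on $\tilde b$. The two commutation identities give
\begin{equation}\label{eqq}
\cU q=-Sw,\qquad w=\big(\dv(\tilde b-b),\,\tilde b-b\big).
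\end{equation}

\subsection{Control of the source}
Example \eqref{alias} shows that $S$ need not be injective. What we need is that restriction to $\Sigma$ does not enlarge its null space.

\begin{proposition}\label{prop:source}
For each $w\in\fX$ there is $\bar w\in\fX$ such that $S\bar w=Sw$ on $\Omega\times\Omega$ and $\norm{\bar w}_\fX\le C\norm{Sw}_{H^{-2}(\Sigma)}$.
\end{proposition}

\begin{proof}
Fix $y\in\overline\Omega$. We claim that the vectors $(\cL\varphi(y),\nabla\cL\varphi(y))$, for $\varphi\in C_c^\infty(U)$, span $\R^{d+1}$. If $(\alpha_0,\alpha)$ is orthogonal to all of them, then $\alpha_0\kappa(\cdot,y)+\alpha\cdot\nabla_y\kappa(\cdot,y)$ vanishes on $U$. By Lemma~\ref{lem:one}, applied to the same expression with $p_{1-s}$ in place of $\kappa$, it vanishes on $\R^d$. Then \textbf{C} gives $(\alpha_0,\alpha)=0$, which proves the claim.

By compactness there are $\varphi_1,\dots,\varphi_m\in C_c^\infty(U)$ such that the matrix $J$ with rows $(\cL\varphi_i,\nabla\cL\varphi_i)$ has rank $d+1$ near $\overline\Omega$. It has the smooth left inverse $J^+=(J^TJ)^{-1}J^T$. For $\psi\in C_c^\infty(\Omega)$, the function $\varphi_i(x)\psi(y)$ is supported in $\Sigma$, and
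\[
\ip{Sw}{\varphi_i\otimes\psi}=\ip{(Jw+Kw)_i}{\psi},\qquad(Kw)_i(y):=\ip{v}{\varphi_i\nabla_x\kappa(\cdot,y)}.
\]
Multiplying by $J^+$, we get
\begin{equation}\label{fred}
\norm{w+J^+Kw}_\fX\le C\norm{Sw}_{H^{-2}(\Sigma)}.
\end{equation}
The operator $K$ maps $\fX$ boundedly into the $C^1$ functions on a closed ball containing $\Omega$. Hence $J^+K$ is compact on $\fX$ and takes values in $L^2(\Omega)$.

Let $S_\Sigma:\fX\to H^{-2}(\Sigma)$ be $S$ followed by restriction. By \eqref{fred}, $S_\Sigma$ is bounded below up to a compact operator, so it has closed range. If $\bar w$ is the projection of $w$ on $(\ker S_\Sigma)^\perp$, then $\norm{\bar w}_\fX\le C\norm{S_\Sigma w}$.

It remains to show that $\ker S_\Sigma\subset\ker S$. If $S_\Sigma w=0$, then \eqref{fred} gives $w=-J^+Kw\in L^2(\Omega)$. So $Sw=F+G$ is an $L^2$ kernel which vanishes on the cross $\Sigma$. Proposition~\ref{prop:obs}(3) and Lemma~\ref{lem:cross} give $T_F+T_G=0$, that is, $Sw=0$.
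\end{proof}

\subsection{An estimate for the ultrahyperbolic operator}
The next lemma is a version of Tr\`eves' inequality with Gaussian weights \cite{Treves}, shifted down by one derivative.

\begin{lemma}\label{lem:ultra}
Let $\cU$ have the form \eqref{U} with $|\beta|,|c|\le M'$. Suppose $\cU u=g_0+\dv g_1$, where $u,g_0,g_1$ are in $L^2$ and supported in $\{z\in\R^{2d}:|z|\le R\}$. Then
\[
\norm u_2\le e^{16R^2(1+M')^2}(\norm{g_0}_2+\norm{g_1}_2).
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R^{2d}$, and let $\mathcal H_m\subset L^2(\gamma)$ be the span of the Hermite polynomials of degree $m$. In $L^2(\gamma)$ we have $\partial_j^*=z_j-\partial_j$ and $[\partial_i,\partial_j^*]=\delta_{ij}$. Also $\sum_j\partial_j^*\partial_j=m$ on $\mathcal H_m$. Hence, on $\mathcal H_m$,
\[
\Box\Box^*=\Box^*\Box+\sum_{j=1}^{2d}(4\partial_j^*\partial_j+2)\ge4m+4.
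\]
For $g\in\mathcal H_m$, put $h=\Box^*(\Box\Box^*)^{-1}g\in\mathcal H_{m+2}$. Then
\[
\Box h=g,\qquad\norm h_{L^2(\gamma)}^2\le\frac{\norm g_{L^2(\gamma)}^2}{4m+4},\qquad\norm{\nabla h}_{L^2(\gamma)}^2=(m+2)\norm h_{L^2(\gamma)}^2.
\]
Different degrees are orthogonal, and so are their gradients. Thus every polynomial $g$ equals $\Box h$ for a polynomial $h$ with $\norm h_{L^2(\gamma)},\norm{\nabla h}_{L^2(\gamma)}\le\norm g_{L^2(\gamma)}$.

Suppose $\Box u=f_0+\dv f_1$ with compactly supported $L^2$ functions. Then $\int ug\,dz=\int(f_0h-f_1\cdot\nabla h)\,dz$. As polynomials are dense in $L^2(\gamma)$, this proves the case $\lambda=1$ of
\[
\norm u_{(\lambda)}\le\lambda^2\norm{f_0}_{(\lambda)}+\lambda\norm{f_1}_{(\lambda)},\qquad\norm u_{(\lambda)}:=\norm{e^{|z|^2/(4\lambda^2)}u}_2.
\]
The case of general $\lambda>0$ follows by scaling. Take $f_0=2(g_0-cu)$, $f_1=2(g_1-\beta u)$ and $\lambda=1/(8(1+M'))$. The terms containing $u$ on the right contribute at most $\frac12\norm u_{(\lambda)}$. Hence $\norm u_{(\lambda)}\le\norm{g_0}_{(\lambda)}+\norm{g_1}_{(\lambda)}$, and bounding the weight gives the lemma.
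\end{proof}

\subsection{The leakage inequality}
The source in \eqref{eqq} is controlled only in $H^{-2}$, whereas Lemma~\ref{lem:ultra} requires $H^{-1}$. We recover the missing derivative because each term of the source is rough in only one of the variables $x,y$, and $\Box$ is elliptic in each variable separately.

\begin{theorem}\label{thm:leak}
Under the hypotheses of Result~\ref{R1}, the inequalities \eqref{leak} and \eqref{angle} hold.
\end{theorem}

\begin{proof}
Put $\eps=\norm q_{L^2(\Sigma)}$. By \eqref{eqq}, $\norm{Sw}_{H^{-2}(\Sigma)}\le C(1+M)\eps$. Proposition~\ref{prop:source} gives $\bar w$ with
\[
\cU q=-S\bar w\ \text{ on }\Omega\times\Omega,\qquad\norm{\bar w}_\fX\le C(1+M)\eps.
\]
Fix $\chi\in C_c^\infty(\Omega\times\Omega)$ equal to $1$ near $D\times D$, and write $\nabla^-=(\nabla_x,-\nabla_y)$. For $\psi\in C_c^\infty(\Omega\times\Omega)$ and $h\in L^2(\Omega\times\Omega)$ we have
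\begin{equation}\label{leib}
\Box(\psi h)=\psi\Box h+2\dv(h\nabla^-\psi)-h\Box\psi.
\end{equation}

The distribution $\chi S\bar w$ is a sum of $2d+1$ terms of the form $\psi(x,y)a(x)$ or $\psi(x,y)a(y)$. Here $a$ is a component of $\bar w$, and $\psi$ is $\chi$ times $\kappa$ or a first derivative of $\kappa$. Since $\norm\varphi_{H^2}\le C\norm{\Delta\varphi}_2$ for $\varphi\in C_c^\infty(\Omega)$, we can write $a=\Delta a_1$ with $\norm{a_1}_{L^2(\Omega)}\le C\norm a_{H^{-2}(\Omega)}$. Each term is therefore $\psi\Box h$, with $h=a_1(x)$ or $h=-a_1(y)$. By \eqref{leib},
\[
\chi S\bar w=\tfrac12\Box q_0+f_0+\dv f_1,\qquad\norm{q_0}_2+\norm{f_0}_2+\norm{f_1}_2\le C(1+M)\eps,
\]
where $q_0,f_0,f_1$ vanish outside the support of $\chi$.

Using \eqref{leib} once more,
\[
\cU(\chi q)=-\chi S\bar w+\dv(q\nabla^-\chi)+q\big(\beta\cdot\nabla\chi-\tfrac12\Box\chi\big).
\]
Hence $u=\chi q+q_0$ solves $\cU u=g_0+\dv g_1$, with
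\[
g_0=q\big(\beta\cdot\nabla\chi-\tfrac12\Box\chi\big)+cq_0-f_0,\qquad g_1=q\nabla^-\chi+\beta q_0-f_1.
\]
All these functions have compact support in $\Omega\times\Omega$, so the equation holds on $\R^{2d}$ after extension by zero. The derivatives of $\chi$ are supported in $\Sigma$, so $\norm{g_0}_2+\norm{g_1}_2\le C(1+M)^2\eps$. Lemma~\ref{lem:ultra} now yields
\[
\norm q_{L^2(D\times D)}\le\norm u_2+\norm{q_0}_2\le e^{C(1+M)^2}\eps,
\]
which is \eqref{leak}.

Finally, $\dot\kappa=0$ on $\Sigma$, so \eqref{leak} gives
\[
\delta\norm{\dot\kappa}_2\le\norm{q-\delta\dot\kappa}_{L^2(D\times D)}+e^{C(1+M)^2}\norm{q-\delta\dot\kappa}_{L^2(\Sigma)}.
\]
This implies \eqref{angle} after enlarging $C$.
\end{proof}

\section{Periodic forcing on the line}\label{sec:line}

Let $d=1$, and let $b$ be smooth and satisfy \textbf{B}. We reduce Result~\ref{R3} to an independence property of products of Sturm--Liouville eigenfunctions, a theme which goes back to Borg \cite{Borg}.

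\subsection{Products of eigenfunctions}
The invariant density $\mu$ satisfies $\mu'=2b\mu$, and $-L$ is self-adjoint on $L^2(\mu)$ with form $\frac12\int f'^2\mu$. By \textbf{B}, $(x\mu)'\le(1+2c_1-2c_2x^2)\mu$. Integrating against $f^2$ gives $\int x^2f^2\mu\le C\int(f^2+f'^2)\mu$, so the resolvent is compact. The eigenvalues are simple: for two eigenfunctions $e,\tilde e$ with the same eigenvalue, $\mu(e\tilde e'-e'\tilde e)$ is constant and integrable, hence zero.

Let $0=\lambda_0<\lambda_1<\cdots$ be the eigenvalues, with real orthonormal eigenfunctions $e_0=1,e_1,\dots$. Then
\[
e_j''=-2be_j'-2\lambda_je_j,\qquad\int e_j'^2\mu=2\lambda_j,\qquad p_t(x,y)=\mu(y)\sum_je^{-t\lambda_j}e_j(x)e_j(y).
\]
In particular, $e_j,e_j',e_j''$ are bounded on compact sets by a polynomial in $\lambda_j$. For $t>0$ the sums
\begin{equation}\label{sums}
\sum_je^{-t\lambda_j}e_j(z)^2\qquad\text{and}\qquad\sum_je^{-t\lambda_j}e_j'(z)^2
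\end{equation}
are locally bounded in $z$. Indeed, the first equals $p_t(z,z)/\mu(z)$. For the second, use $\mu(z)e_j'(z)=-2\lambda_j\int_{-\infty}^ze_j\mu$ and Bessel's inequality.

For $\omega\in\R$ let $I_\omega=\{(j,k):\lambda_k-\lambda_j=\omega\}$. In this set each of the indices $j,k$ determines the other.

\begin{lemma}\label{lem:prod}
Suppose $\sum_{I_\omega}|a_{jk}|e^{\lambda_j/4}<\infty$ and $\sum_{I_\omega}a_{jk}e_je_k'=0$ on $\R$. Then $a_{jk}=0$ for all $(j,k)\in I_\omega$ with $k\ge1$.
\end{lemma}

\begin{proof}
With all sums over $I_\omega$, put $A=\sum a_{jk}e_je_k'=0$ and
\begin{align*}
P&=\sum a_{jk}e_j'e_k',&Q&=\sum a_{jk}\lambda_ke_je_k,\\
Y&=\sum a_{jk}\lambda_je_je_k',&Z&=\sum a_{jk}\lambda_ke_j'e_k.
\end{align*}
These series converge in $L^1(\mu)$ and locally in $C^1$. The eigenvalue equation gives
\begin{align*}
A'&=P-2Q-2bA,&Q'&=Y+Z+\omega A,\\
P'&=-4bP-2(Y+Z),&(\mu(Z-Y))'&=\omega\mu P.
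\end{align*}
Since $A=0$, the first three identities yield $P=2Q$ and $P'=-2bP$. Thus $\mu P$ is constant and integrable, so $P=Q=0$ and $Z=-Y$. By the last identity $\mu Y$ is constant, and so $Y=0$.

The same argument applies to the coefficients $a_{jk}\lambda_j^n$. By induction, $\sum a_{jk}\lambda_j^ne_je_k'=0$ for every $n\ge0$. For fixed $z$, the Dirichlet series $\sum a_{jk}e^{-\zeta\lambda_j}e_j(z)e_k'(z)$ is holomorphic for $\operatorname{Re}\zeta>-\frac14$, and all its derivatives vanish at $\zeta=0$. It is therefore zero. Its exponents are distinct, so $a_{jk}e_je_k'\equiv0$ for each pair. The lemma follows, because $e_j$ has isolated zeros and $e_k$ is nonconstant for $k\ge1$.
\end{proof}

\subsection{Density of the first variations}

\begin{theorem}\label{thm:dense}
For every bounded open $\Omega\subset\R$, the derivatives $\dot\kappa_v$, $v\in C_c^\infty((0,1)\times\R)$, exist in $L^2(\Omega\times\Omega)$ and form a dense subspace.
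\end{theorem}

\begin{proof}
Let $Y^\delta$ have drift $b+\delta v$. Apply It\^o's formula to $p_{1-s}(Y_s^\delta,y)$, up to a time $s_0<1$ after which $v$ vanishes. This gives
\[
\kappa^{\delta v}(x,y)-\kappa(x,y)=\delta\,\mathbb E_x\int_0^1v(s,Y_s^\delta)\,\partial_zp_{1-s}(Y_s^\delta,y)\,ds,
\]
where $\partial_z$ acts on the first space variable. The integrand is bounded uniformly for $y\in\Omega$. By Girsanov's theorem, $Y^\delta\to X$ in law as $\delta\to0$. By dominated convergence the derivative exists in $L^2(\Omega\times\Omega)$, and
\[
\dot\kappa_v(x,y)=\int_0^1\!\!\int p_s(x,z)\,v(s,z)\,\partial_zp_{1-s}(z,y)\,dz\,ds.
\]

Let $g\in L^2(\Omega\times\Omega)$, extended by zero, be orthogonal to every $\dot\kappa_v$. Let $(g_{jk})\in\ell^2$ be the coefficients of $g(x,y)/\mu(x)$ in the basis $e_j\otimes e_k$ of $L^2(\mu\otimes\mu)$. Since $v$ is arbitrary,
\[
\sum_{j,k}g_{jk}e^{-s\lambda_j-(1-s)\lambda_k}e_j(z)e_k'(z)=0,\qquad0<s<1,\quad z\in\R.
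\]
By \eqref{sums} and Cauchy--Schwarz, this series converges absolutely and locally uniformly for $0<\operatorname{Re}s<1$. So it also vanishes at $s=\frac12+i\tau$, where it is an absolutely convergent trigonometric series in $\tau$. Its coefficient at each frequency $\omega$ must vanish:
\[
\sum_{I_\omega}a_{jk}e_je_k'=0,\qquad a_{jk}=g_{jk}e^{-(\lambda_j+\lambda_k)/2}.
\]
We have $|g_{jk}|\le C\norm{e_j}_{L^2(\Omega)}\norm{e_k}_{L^2(\Omega)}$. Hence \eqref{sums} and Cauchy--Schwarz give $\sum_{I_\omega}|a_{jk}|e^{\lambda_j/4}<\infty$. By Lemma~\ref{lem:prod}, $g_{jk}=0$ for all $j$ and all $k\ge1$. Thus $g(x,y)$ does not depend on $y$. As it vanishes for $y\notin\Omega$, it is zero.
\end{proof}

\begin{remark}
The double-well system of \cite[Section 6]{DGJ} has a smooth dissipative gradient drift. After rescaling space to make the noise unit, all three results apply to it. Its nonzero optimal local perturbations cannot be approximated to first order by autonomous drifts with $M$ bounded. No admissible equation produces the perturbed kernels exactly. Periodic forcing approximates them to first order on any bounded set, with any prescribed relative error.
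\end{remark}

\appendix
\section{Verification of the non-degeneracy assumption}

Assumption \textbf{C} is a weak form of backward uniqueness. In the Lipschitz case we check it by the classical method of logarithmic convexity \cite{AN}.

\begin{proposition}\label{prop:C}
Let $b$ be smooth and satisfy \textbf{B}. If $b$ is a gradient or is globally Lipschitz, then \textbf{C} holds.
\end{proposition}

\begin{proof}
Fix $y$, put $u_t(x)=\alpha_0p_t(x,y)+\alpha\cdot\nabla_yp_t(x,y)$, and suppose $u_1=0$. It suffices to show that $u_t=0$ for $0<t<1$. Indeed, for $\varphi\in C_c^\infty$ the solution $\int\varphi(x)p_t(x,\cdot)\,dx$ of the forward equation is smooth up to $t=0$. Letting $t\to0$ in $\int\varphi u_t=0$ then gives $\alpha_0\varphi(y)+\alpha\cdot\nabla\varphi(y)=0$ for all $\varphi$, so $(\alpha_0,\alpha)=0$.

Let $t$ range over a compact interval in $(0,\infty)$, and let $I\subset(0,\infty)$ be a slightly larger one. Interior estimates for the forward equation give, for each $k\ge0$ and uniformly in $x$,
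\begin{equation}\label{interior}
|\partial_t^ku_t(x)|\le C_k\int_I\int_{|y'-y|<1}p_s(x,y')\,dy'\,ds.
\end{equation}
In particular $u_t$ is bounded, and $u_1(x)=\mathbb E_xu_t(X_{1-t})$.

\emph{Gradient case.} If $b=-\nabla\Psi$, the measure $e^{-2\Psi}dx$ is finite by \textbf{B}. On its $L^2$ space the Markov semigroup is strongly continuous and self-adjoint, hence injective. So $u_t=0$.

\emph{Lipschitz case.} The stochastic flow has Jacobian $\exp\int_0^s\dv b(X_r)\,dr$, so $\int p_s(x,y')\,dx\le e^{Cs}$. By \eqref{interior}, each $\partial_t^ku_t$ is bounded in $L^1\cap L^\infty$, locally in $t$. Thus $t\mapsto u_t$ is smooth into $L^2(\R^d)$, and $\partial_tu_t=Lu_t$.

Let $f$ be smooth with $f,Lf\in L^2$. Let $\chi_R=\chi(\cdot/R)$ be standard cutoffs. The fields $\chi_R^2b$ are uniformly Lipschitz for $R\ge1$, so integration by parts gives
\[
\Big|\int\chi_R^2f\,b\cdot\nabla f\Big|\le C\norm f_2^2,\qquad\Big|\int\chi_R^2\,\Delta f\;b\cdot\nabla f\Big|\le C\norm{\nabla f}_2^2.
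\]
Test $Lf$ first against $\chi_R^2f$, then against $\chi_R^2\Delta f$, and let $R\to\infty$. We obtain $\norm f_{H^2}\le C(\norm f_2+\norm{Lf}_2)$ and
\[
2\ip{Lf}{f}=-\norm{\nabla f}_2^2+O(\norm f_2^2),\qquad2\ip{Lf}{\Delta f}=\norm{\Delta f}_2^2+O(\norm{\nabla f}_2^2).
\]
So $t\mapsto u_t$ is smooth into $H^2$. The functions $H=\norm{u_t}_2^2$ and $E=\norm{\nabla u_t}_2^2$ satisfy
\[
H'=-E+O(H),\qquad E'=-\norm{\Delta u_t}_2^2+O(E).
\]
Since $E^2\le H\norm{\Delta u_t}_2^2$, we get $(E/H)'\le CE/H$ as long as $H>0$. If $H(t)>0$ for some $t<1$, then $(\log H)'$ stays bounded up to time $1$. This gives $H(1)>0$, a contradiction.
\end{proof}

\end{document}
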